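# How much do self-enforcing pricing algorithms collude? Sharp bounds for OTC markets with a common price feed

Claude

*Autonomous unpublished manuscript*

**Abstract**

A liquidity provider in an over-the-counter market sees its own trades and little else. It does not know how many rivals it has, if any, or how much flow goes to passive competitors. We call a collection of pricing algorithms *self-enforcing* if, whatever these unknowns turn out to be, no provider gains in the long run by replacing its algorithm. We determine how much such algorithms can earn when providers share a price feed and may stream several quotes at no cost. With $N$ providers, long-run industry profit always lies between $Ne^{1-N}$ and $N2^{1-N}$ times the monopoly profit. Supra-competitive profit is therefore unavoidable, but exponentially small in $N$. The providers may use different algorithms of any complexity. Both bounds are attained. One model-free algorithm earns the lower fraction in every market, and no self-enforcing algorithms can guarantee a larger fraction across markets, even if they are told $N$. With idiosyncratic pricing errors of size $\sigma$, the lower bound holds up to $O(\sqrt\sigma)$, and the upper bound holds up to $N$ times the cost of an additional pricing engine.

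## 1 Introduction

In over-the-counter (OTC) markets, a trader collects private quotes from a panel of liquidity providers (LPs) and deals on the best one. An LP is not shown the other quotes or the list of competitors. When it wins nothing, it cannot tell whether it was undercut or whether there was no business to win. Quotes are increasingly set by learning algorithms, which raises the question of how much these algorithms can collude.

Cartea, Chang, Mroczka, and Oomen (2022) study this question for several multi-armed bandit algorithms. They find that some sustain supra-competitive spreads despite a static incentive to undercut, an outcome they call pseudo collusion. In their simulations the effect largely disappears once a handful of LPs compete, but they caution that other algorithms may behave differently. This caution matters because LPs choose their algorithms. A method that competes its profit away is likely to be replaced if something else earns more.

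We therefore allow all algorithms and ask which ones nobody would want to replace. An algorithm is installed without knowledge of the market, so we require this in every market: for every panel, including a panel of one, and for every background of passive competitors. We call such algorithms self-enforcing. The notion is a long-run version of the learning equilibrium of Brafman and Tennenholtz (2004).

Suppose that the LPs share a price feed and may stream several quotes at no cost. The static competitive profit is then zero. Our main result is that self-enforcing algorithms always satisfy

$$
Ne^{1-N}\;\le\;\frac{\text{long-run profit of the } N \text{ LPs}}{\text{monopoly profit}}\;\le\;N2^{1-N}. \tag{1}
$$

Every value in this interval occurs. The left-hand side is also the exact worst case, across backgrounds, of *every* self-enforcing collection of algorithms. Thus both the Bertrand outcome and, for $N\ge3$, the full cartel are ruled out. Table 1 shows the magnitudes.

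**Table 1: Industry profit as a share of monopoly profit, common price feed**

| Number of LPs | 2 | 3 | 4 | 5 | 7 | 10 |
|---|---|---|---|---|---|---|
| Lowest possible | 73.6% | 40.6% | 19.9% | 9.2% | 1.7% | 0.1% |
| Highest possible | 100% | 75.0% | 50.0% | 31.3% | 10.9% | 2.0% |

Both bounds come from impersonation. An LP can behave like a passive competitor, so that its rivals believe the panel is smaller than it is. It can also run two algorithms, so that they believe the panel is larger. Neither disguise can be detected. The first carries profit from small panels up to large ones. The second forces average profit per LP to fall by at least half with each additional competitor.

Much work on algorithmic collusion fixes a class of learners. Calvano, Calzolari, Denicolò, and Pastorello (2020) and Hansen, Misra, and Pai (2021) find high prices for some classes, while Bichler, Durmann, and Oberlechner (2024) and Nisan and Zerah (2026) prove competitive outcomes for others. The closest result to our lower bound is due to Arunachaleswaran, Collina, Kannan, Roth, and Ziani (2024). They show that a duopolist who optimises against a no-regret learner brings about a constant fraction of the monopoly price, and give numerical evidence for the constant $2/e$. Our argument for two LPs uses the same commitment idea, which is also behind the reputation bounds of Fudenberg and Levine (1989). Larger panels need a further argument, since two rivals might compete with each other whatever the third LP does.

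Both constants in (1) have appeared in static problems. Following Nadav and Piliouras (2010), Feldman, Lucier, and Nisan (2016, Theorem 5) show that $Ne^{1-N}$ is the *largest* share of surplus that symmetric bidders keep in a coarse correlated equilibrium of a first-price auction. Collina, Arunachaleswaran, and Jagadeesan (2025) and Maiti, Liu, Jamieson, and Ratliff (2026) obtain further bounds involving no-regret sellers. Here the same constant is the *smallest* possible share, and no regret condition is assumed. The halving recursion behind $N2^{1-N}$ is due to Mazorra and Della Penna (2023, Proposition 3), who study reward sharing and bidding rings that resist false identities. We show that it constrains arbitrary algorithms in a repeated market, and that it can be met without a mediator or transfers. Positive results for repeated games with an unknown state, such as Yamamoto (2012), rely on players being able to learn that state. In our market a deviator can make them learn the wrong one. To our knowledge, (1) is the first sharp two-sided bound for pricing algorithms that know neither the demand nor the number of their rivals.

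Section 2 sets up the model. Section 3 gives the bounds, with error terms for idiosyncratic pricing errors, and Section 4 shows that they are sharp for a common feed. Section 5 examines what changes when the LPs know more, and Section 6 draws conclusions. All proofs are in Appendix A.

## 2 The OTC market model

We use the model of Oomen (2017) and Cartea, Chang, Mroczka, and Oomen (2022), with two additions: an LP may decline to quote, and it may run more than one pricing engine.

Buying and selling are symmetric, so we measure prices from the true price in the direction that is worse for the trader. An engine with half-spread $x\ge0$ offers the price $z+m$, where

$$
z=x+\sigma\xi,\qquad \xi\sim\mathcal N(0,1),\qquad m\sim\mathcal N(0,\omega_0^2).
$$

We call $z$ its *quote*. The error $m$ is common to all engines, while each engine has its own $\xi$. In the notation of the papers above, $\omega_0=\omega\sqrt\rho$ and $\sigma=\omega\sqrt{1-\rho}$.

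In each period the trader has demand with probability $\delta>0$. It then deals on the lowest quote, provided that this is below

$$
R=s_T/2+m_T-m,\qquad m_T\sim\mathcal N(0,\omega_T^2),\quad \omega_T>0 .
$$

Ties are broken uniformly among engines. The winning engine receives the reward $z+m$. All primitive draws are independent of each other and across periods.

**Lemma 1 (Profit curve)** *Put $\tau^2=\omega_0^2+\omega_T^2$ and $d=(s_T/2-z)/\tau$. When the lowest quote is $z$, the expected total reward is*

$$
\pi(z)=\delta\Big(z\,\Phi(d)-\frac{\omega_0^2}{\tau}\,\phi(d)\Big). \tag{2}
$$

*This function is Lipschitz, is nonpositive for $z\le0$, and tends to zero as $z\to\infty$. It has a unique maximiser $z^\dagger$, is strictly increasing up to $z^\dagger$, and has maximum $\pi^\dagger>0$.*

**Proof** In Appendix A.

A *passive rival* is a single engine that draws its half-spread independently each period from a fixed law. The law has a bounded density on $[0,\infty)$ and positive mass at $\infty$, which means no quote. A *background* $B$ is a finite, possibly empty, list of passive rivals. It leaves the LPs with the profit curve

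$$
\pi_B(z)=\pi(z)\Pr(\text{all passive quotes exceed } z),\qquad \pi_B(\infty)=0 .
$$

This curve is also Lipschitz and attains a positive maximum $\pi_B^\dagger$, the *monopoly profit*. When $\sigma=0$, a background simply lowers the trader's reservation level. Not knowing $B$ is then a way of not knowing the demand curve.

The LPs are labelled $1,2,\dots$, and a *panel* $S$ is a nonempty finite set of them. We write $N=|S|$ and call $(S,B)$ an *environment*. It is fixed over time and is not disclosed.

An *algorithm* maps the date and the LP's own record of half-spreads, trades and rewards to a list of half-spreads, one for each engine it runs. The list may be empty, and its length has a bound that may depend on the algorithm. Algorithms may randomise, independently of each other. Every engine beyond an LP's first costs $c\ge0$ per period. The *common feed* case is $\sigma=c=0$.

A *profile* assigns an algorithm $A_i$ to each LP. Let $U_i^T(S,B)$ be the expected average reward of LP-$i$ over $T$ periods, net of costs, and put $W^T(S,B)=\sum_{i\in S}U_i^T(S,B)$. Let $G^T(S,B)$ be the supremum of the increase in $U_i^T(S,B)$ that any one $i\in S$ can obtain by replacing $A_i$.

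**Definition 1 (Self-enforcing algorithms)** *A profile is $\varepsilon$-self-enforcing in $(S,B)$ if $\limsup_T G^T(S,B)\le\varepsilon$. It is $\varepsilon$-self-enforcing if this holds in every environment. When $\varepsilon=0$ we omit the prefix.*

Convergence need not be uniform across environments. For a panel of one, the definition says that the algorithm learns to quote optimally in a stationary market. For larger panels, it takes account of how the other algorithms react to a replacement. Threats, price wars and signalling through quotes are all permitted.

## 3 Bounds on collusive profit

### 3.1 Impersonation

**Lemma 2 (Impersonation)** *Let $i\in S$. Let $(S',B')$ be an environment in which $S'\supseteq S\setminus\{i\}$ and $B'$ extends $B$. Suppose that it has $k\ge1$ participants, LPs or passive rivals, beyond those in $S\setminus\{i\}$ and $B$. Then LP-$i$ has an algorithm which earns in $(S,B)$, at every horizon, at least the combined profit of these $k$ participants in $(S',B')$, less $(k-1)c$.*

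**Proof** In Appendix A.

With a common feed, the LP could show only the lowest of the quotes that it simulates. The right to stream several quotes then matters only for the way ties are shared.

### 3.2 The lower bound

Given $B$ and $0<a<\pi_B^\dagger$, define the running maximum

$$
M(z)=\max\Big\{a,\ \sup_{y\le z}\pi_B(y)\Big\},\qquad M(\infty)=\pi_B^\dagger . \tag{3}
$$

For $0<\beta<1$, let $F$ be the passive rival whose half-spread exceeds $z$ with probability

$$
\bar F(z)=\big(a/M(z)\big)^\beta . \tag{4}
$$

Laws of this form are familiar from mixed equilibria of Bertrand games (Baye and Morgan, 1999). We use them because they collect a fixed proportion of whatever the LPs earn above $a$, however the LPs quote. Write $B+jF$ for $B$ extended by $j$ independent copies of $F$.

**Lemma 3 (Profit of a passive rival)** *Let $j\ge1$ and $j\beta<1$. For any panel $J$, any algorithms and any $T$, the expected average reward $P^T$ of each copy of $F$ in $(J,B+jF)$ satisfies*

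$$
(1/\beta-j)\,P^T\;\ge\;W^T(J,B+jF)-a-C\sigma . \tag{5}
$$

*The constant $C$ depends only on $a$, $\pi_B^\dagger$, a Lipschitz constant of $\pi_B$ and an upper bound on $1/\beta$.*

**Proof** In Appendix A.

**Theorem 1 (Lower bound)** *Suppose that a profile is $\varepsilon$-self-enforcing and $\varepsilon+\sigma\le1$. In every environment $(S,B)$, every $i\in S$ has*

$$
\liminf_{T\to\infty}U_i^T(S,B)\;\ge\;e^{1-N}\pi_B^\dagger-C\sqrt{\varepsilon+\sigma}, \tag{6}
$$

*where $C$ depends only on $N$, $\pi_B^\dagger$ and a Lipschitz constant of $\pi_B$. This also holds if every LP is restricted to one engine.*

**Proof** In Appendix A.

To see the idea, take $\sigma=\varepsilon=0$, $a=e^{1-N}\pi_B^\dagger$ and $\beta$ just below $1/(N-1)$. Start with one LP and $N-1$ copies of $F$. The lone LP must learn to quote near the monopoly spread, which leaves each copy about $a$. Now replace the copies by LPs, one at a time. Each LP can impersonate a copy, so it earns at least about $a$. When $k\ge2$ LPs each earn that much, (5) gives each remaining copy about $(ka-a)/(k-1)=a$ again. The guarantee therefore survives until no copies are left.

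### 3.3 The upper bound

**Theorem 2 (Upper bound)** *Let $N\ge2$, with any $\sigma\ge0$. Suppose that $G^T(J,B)\le\varepsilon$ for all $J\subset S$ with $2\le|J|<N$. Then*

$$
W^T(S,B)\;\le\;N2^{1-N}\pi_B^\dagger+N(\varepsilon+c). \tag{7}
$$

**Proof** In Appendix A.

This bound holds at every horizon. It applies even if the LPs know the background and know that they have at least one rival. With a common feed, Theorems 1 and 2 give (1) for every limit point of $W^T/\pi_B^\dagger$.

## 4 Sharpness of the bounds

Definition 1 is demanding, so it is not obvious that any profile satisfies it. Algorithm 1 does. It estimates the profit curve and the panel size, and then follows a schedule that reproduces the price distribution of Feldman, Lucier, and Nisan (2016). It reverts to EXP3 if the schedule causes regret, a standard device for implementing coarse correlated equilibria (see Monnot and Piliouras, 2017). The exponents are chosen to keep the proof short.

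---

**Algorithm 1**

In epoch $\nu=2,3,\dots$, discard earlier data and use the grid $x_k=k/\nu$, $k=0,\dots,\nu^2$. Put $K=\nu^2+1$ and $H=\nu^{18}$.

**Survey.** For each $k$ and each $q\in\{\nu^{-4},1\}$, in a fixed order, spend $\nu^{15}$ periods quoting $x_k$ with probability $q$ and not quoting otherwise. Divide the total reward by $q\nu^{15}$. Call the result $\hat\pi_k$ when $q=\nu^{-4}$, and $\hat\psi_k$ when $q=1$.

Let $\hat\pi^\dagger=\max_k\hat\pi_k$, and let $\hat N$ be a positive integer nearest to $\hat\pi^\dagger/\max_k\hat\psi_k$. If either maximum is nonpositive, put $\hat N=1$ and let the scheduled half-spread below be zero.

**Trading rule, for the next $H$ periods.**

1. Let $u_t$ cycle with the date through $1/\nu^3,2/\nu^3,\dots,1$. The scheduled half-spread is the first $x_k$ with $h_{\hat N}(\hat\pi_k/\hat\pi^\dagger)<u_t$, where
$$
h_N(y)=\min\{1,\ e^{1-N}/y^+,\ \nu(1-y)\},\qquad y\le1,\quad 1/0=\infty .
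$$
2. With probability $1/\nu$, *probe* by quoting a uniformly chosen grid point. Otherwise follow the schedule.
3. Let $r_t$ be the reward, and put $\hat g_{t,k}=\nu K r_t\,\mathbb 1\{\text{probe at }x_k\}$.
4. Once the running sum of $\hat g_{t,k}-r_t$ exceeds $H/\sqrt\nu$ for some $k$, switch to EXP3 on the grid for the rest of the epoch. Tune it to the remaining horizon and feed it rewards truncated to $[-\nu,\nu]$.

---

**Theorem 3 (Both bounds are attained)** *Assume a common feed.*

*(i) If all LPs use Algorithm 1, which takes no information about the market as input, the profile is self-enforcing and $U_i^T(S,B)\to e^{1-N}\pi_B^\dagger$ in every environment.*

*(ii) For each $\theta\in[2,e]$ there is an algorithm, depending on $\pi$ but not on $S$ or $B$, whose use by all LPs is self-enforcing and gives $U_i^T(S,\varnothing)\to\theta^{1-N}\pi^\dagger$ for every panel.*

**Proof** In Appendix A.

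The algorithms in (ii) are tailored to one demand curve. The next result shows that no algorithm improves on (i) uniformly across demand curves, even with full knowledge of the panel.

**Theorem 4 (Best guarantee across markets)** *Assume a common feed and fix a panel $S$. If a profile is self-enforcing in $(S,B)$ for every $B$, then*

$$
\inf_B\ \liminf_{T\to\infty}\frac{W^T(S,B)}{\pi_B^\dagger}\;\le\;Ne^{1-N}. \tag{8}
$$

*If it is self-enforcing in every environment, equality holds.*

**Proof** In Appendix A.

## 5 Discussion

The limits above come from what the LPs do not know about their market. Hidden quotes and differences between algorithms are not sufficient by themselves. If the panel size and demand are known, ordinary bandit learners can sustain the monopoly profit with just two arms.

Call a learner *no-regret* on a set of arms if its expected shortfall relative to each arm, evaluated against the same rival quotes, is at most $o(T)$ uniformly over the rivals' behaviour.

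**Proposition 1 (Known panel size and demand)** *Assume a common feed, $B=\varnothing$, $N\ge2$ and $0<\eta<1$. Define $M$ by (3) with $a=\pi^\dagger/N$. Let arm 1 quote $z^\dagger$. Let arm 2 draw a half-spread from the measure $(1-\eta)\,dM/((N-1)M)$, and decline to quote with the remaining probability. If each LP runs any no-regret learner on these arms, then $U_i^T\to\pi^\dagger/N$, and the profile is $\eta\pi^\dagger$-self-enforcing in this environment.*

**Proof** In Appendix A.

Arm 2 is slightly worse than arm 1 at the cartel outcome, and becomes attractive when someone undercuts. The near-indifference recalls the strategies of Ely and Välimäki (2002).

One may also object that LPs have beliefs about the panel and need only be satisfied on average. An exponential upper bound can survive this weaker requirement.

**Proposition 2 (Random panel size)** *Let $c=0$, and fix $B$ and $T$. Let $N$ be drawn once from a Poisson law with mean $\mu$, so that an LP on the panel faces a Poisson number of rivals with the same mean. Suppose that all LPs use one, possibly randomised, algorithm, whose expected profit is nonnegative at every panel size. If no replacement raises an LP's profit by more than $\varepsilon$ on average over the number of rivals, then*

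$$
\mathbb E\,W^T\;\le\;2\mu\varepsilon+3\pi_B^\dagger\Pr(N<1+3\mu/4).
$$

**Proof** In Appendix A.

## 6 Conclusion

With a common feed, self-enforcing algorithms that know neither their panel nor their demand earn between $Ne^{1-N}$ and $N2^{1-N}$ of the monopoly profit. This supports the view that a modest panel removes most collusive profit, and shows that no finite panel removes all of it. It also gives a trader a reason to keep the panel confidential and to accept several quote streams from each LP.

The scope of these conclusions is limited in four ways.

1. They concern algorithms that nobody wants to replace. We do not claim that standard bandit algorithms have this property, or that LPs will find algorithms that do.
2. The lower bound uses incentives in all smaller panels, down to a single LP. It need not hold if such panels are known to be impossible.
3. For $\sigma>0$, the upper bound is informative only if an additional engine, with its own pricing error, is cheap. We prove existence and sharpness only for a common feed.
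4. The algorithms in Theorem 3 use a common starting date and converge very slowly. They establish what is possible in the limit and are not practical designs.

## A Proofs

**Proof of Lemma 1** A quote $z$ is acceptable when $m-m_T<\tau d$. Since $\mathbb E[m\mid m-m_T]=(\omega_0^2/\tau^2)(m-m_T)$, we obtain (2). The formula shows that $\pi'$ is bounded, that $\pi\le0$ on $(-\infty,0]$ and that $\pi(z)\to0$ as $z\to\infty$.

Write $\pi=\delta\Phi(d)\ell(z)$, where $\ell(z)=z-(\omega_0^2/\tau)\lambda(-d)$ and $\lambda=\phi/(1-\Phi)$. The function $\lambda$ is convex with $0<\lambda'<1$ (Sampford, 1953). Hence $\ell$ is concave and $\ell'\ge1-\omega_0^2/\tau^2>0$. Where $\ell\le0$, differentiation gives $\pi'>0$. On the half-line where $\ell>0$, the function $\pi$ is strictly log-concave. This proves the remaining claims.

For the assertions about $\pi_B$, note that a passive quote has a bounded density. For $z<0$ this density is $O(\Phi(z/\sigma))$, or zero if $\sigma=0$. So $\pi_B$ has a bounded derivative almost everywhere. Its maximum is positive because every passive rival abstains with positive probability. ∎

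**Proof of Lemma 2** LP-$i$ runs the $k$ participants as subroutines with independent randomisation. It gives each its own engines, and reports to each only the trades of those engines. By induction on the date, the records of the subroutines and of the other LPs have the same joint law as in $(S',B')$. LP-$i$ collects all the subroutines' rewards and pays for at most $k-1$ engines that would otherwise have been free. ∎

**Proof of Lemma 3** The function $M$ is Lipschitz and nondecreasing. The measure $dM$ is concentrated on a bounded subset of $(0,\infty)$ where $\pi_B=M$. So $F$ is a valid passive rival, with density at most $1/a$ times a Lipschitz constant of $\pi_B$.

Condition on the past and on the LPs' current quotes, and let $z\le\infty$ be the lowest of these quotes. The passive draws are independent of this information. First let $\sigma=0$. The LPs together expect at most

$$
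f(z)=M(z)\bar F(z)^j=a^{j\beta}M(z)^{1-j\beta},
$$

while each copy of $F$ expects

$$
\int_{y<z}\pi_B\,\bar F^{\,j-1}\,dF=\beta a^{j\beta}\int_{y<z}M^{-j\beta}\,dM=\frac{f(z)-a}{1/\beta-j}. \tag{9}
$$

Taking expectations and averaging over periods gives (5).

Now let $\sigma>0$. Let $Y_0$ be the lowest half-spread of the $j$ copies and $Y$ their lowest quote. Either both are infinite, or $|Y-Y_0|\le\sigma\Xi$, where $\Xi$ is the largest of $j$ absolute standard normals and is independent of $Y_0$. As $Y_0$ has a bounded density on $[0,\infty)$, the events $\{Y<z\}$ and $\{Y_0<z\}$ differ with probability $O(\sigma)$, uniformly in $z$. Also $0\le\pi_B(Y_0)\le\pi_B^\dagger$ and $\mathbb E|\pi_B(Y)-\pi_B(Y_0)|=O(\sigma)$.

The LPs therefore expect at most $f(z)+O(\sigma)$. Each copy expects $j^{-1}\mathbb E[\pi_B(Y)\mathbb 1\{Y<z\}]$, which is within $O(\sigma)$ of (9). Engine costs only lower $W^T$, so (5) follows. ∎

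**Proof of Theorem 1** For $N=1$, the LP can use a maximiser of $\pi_B$ as a constant half-spread and earn $\pi_B^\dagger-O(\sigma)$. So let $n=N-1\ge1$. Fix $\zeta\in(0,1]$ and define $F$ by (4) with

$$
a=e^{-n}\pi_B^\dagger,\qquad \beta=1/(n+\zeta).
$$

The constants below do not depend on $\zeta$ or $T$.

For each nonempty $J\subseteq S$, consider the environment $(J,B+(N-|J|)F)$. Let $\varepsilon_T$ be the largest value of $G^T$ among these finitely many environments, so that $\limsup_T\varepsilon_T\le\varepsilon$. Among those with $|J|=k$, let $w_k$ be the smallest profit of an LP at horizon $T$. For $k\le n$, let $p_k$ be the smallest profit of a copy of $F$.

Any member of a panel of size $k+1$ can replace its algorithm by one copy of $F$. This uses a single engine. Lemmas 2 and 3 give

$$
w_{k+1}\ge p_k-\varepsilon_T,\qquad (k-1+\zeta)\,p_k\ge k\,w_k-a-O(\sigma),\qquad 1\le k\le n. \tag{10}
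$$

A lone LP can use a maximiser of $\pi_B$ as a constant half-spread. Each of the $n$ copies abstains with probability $e^{-n\beta}$, so

$$
w_1+\varepsilon_T+O(\sigma)\;\ge\;\pi_B^\dagger e^{-n^2\beta}\;=\;a\exp\Big(\frac{n\zeta}{n+\zeta}\Big)\;\ge\;a(1+\zeta-\zeta^2).
$$

Put $\Delta=\zeta+(\varepsilon_T+\sigma)/\zeta$. Then (10) with $k=1$ gives $p_1\ge a-O(\Delta)$, and hence $w_2\ge a-O(\Delta)$. If $w_k\ge a-O(\Delta)$ for some $2\le k\le n$, then

$$
p_k\;\ge\;\frac{(k-1)a-O(\Delta)}{k-1+\zeta}\;\ge\;a-O(\Delta),
$$

and so $w_{k+1}\ge a-O(\Delta)$. By induction, $w_N\ge a-O(\Delta)$.

The environment with $J=S$ is $(S,B)$. Choose $\zeta=\sqrt{\varepsilon+\sigma}$ and let $T\to\infty$. If $\varepsilon+\sigma=0$, let $T\to\infty$ and then $\zeta\to0$. ∎

**Proof of Theorem 2** Let $2\le k<N$. Take $J\subset S$ of size $k$, with $i\in J$ and $j\in S\setminus J$. LP-$i$ can run both $A_i$ and $A_j$, so Lemma 2 gives

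$$
U_i^T(J,B)\;\ge\;U_i^T(J\cup\{j\},B)+U_j^T(J\cup\{j\},B)-\varepsilon-c .
$$

Let $\bar w_k$ be the average of $U_i^T(J,B)$ over all $J\subseteq S$ of size $k$ and all $i\in J$. Averaging over $(J,i,j)$ gives $\bar w_k\ge2\bar w_{k+1}-\varepsilon-c$. Equivalently,

$$
\bar w_{k+1}-(\varepsilon+c)\le\tfrac12\big(\bar w_k-(\varepsilon+c)\big).
$$

No panel earns more than $\pi_B^\dagger$ in total, so $\bar w_2\le\pi_B^\dagger/2$. Hence $\bar w_N\le2^{1-N}\pi_B^\dagger+\varepsilon+c$, and $W^T(S,B)=N\bar w_N$. ∎

**Proof of Theorem 3(i)** Fix $(S,B)$, and put $n=N-1$ and $a=e^{-n}\pi_B^\dagger$. All estimates are for large $\nu$. Constants may depend on the environment but not on a deviator's algorithm.

Every actual or counterfactual reward in period $t$ is bounded in absolute value by $\Gamma_t=|R_t|+|m_t|$. These variables are i.i.d. and square integrable. The survey occupies a fraction $O(1/\nu)$ of its epoch, and the epoch containing $T$ has length $o(T)$. It therefore suffices to estimate rewards over complete trading stages. Let $Z_t$ be the lowest quote of the LPs.

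We use the following result (Bubeck and Cesa-Bianchi, 2012, Theorem 3.1). With $K$ arms, a known horizon $H'$ and rewards in $[0,1]$ chosen by a possibly adaptive adversary, suitably tuned EXP3 has expected shortfall at most $\sqrt{2H'K\ln K}$ relative to each fixed arm.

*Step 1: regret.* Consider an LP that follows the trading rule, whatever the others do. Let $g_{t,k}$ be the reward it would have received by quoting $x_k$. Before the switch, $\hat g_{t,k}-g_{t,k}$ is a martingale difference, and $\hat g_{t,k}$ has conditional second moment $O(\nu^3)$.

At the switch, or at the end of the stage if there is none, the sum of $\hat g_{t,k}-r_t$ is at most $H/\sqrt\nu$ plus the absolute value of its last term. The expected largest absolute term is $O(\sqrt{\nu^3H})$. By optional stopping, the expected sum of $g_{t,k}-r_t$ up to this time is at most $O(H/\sqrt\nu)$. After the switch, EXP3 adds at most $2\nu\sqrt{2HK\ln K}$, and truncation adds $O(H/\nu)$.

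Given the past and the LPs' quotes, $g_{t,k}$ has mean $\pi_B(x_k)$ times a share in $[0,1]$. The share is one if $x_k<Z_t$. Round $x$ down to the grid and use the Lipschitz property. Uniformly over $x$ in a bounded subset of $[0,\infty)$ with $\pi_B(x)\ge0$, this gives

$$
\mathbb E\sum_t r_t\;\ge\;\mathbb E\sum_t\pi_B(x)\mathbb 1\{x<Z_t\}-O(H/\sqrt\nu). \tag{11}
$$

The same argument applies if the rule starts at a stopping time within the stage, with sums taken from that time.

*Step 2: deviations.* If $n=0$, no algorithm earns more than $a=\pi_B^\dagger$. Otherwise, define $M$ by (3). Then $dQ=dM/(nM)$ is a probability measure, because $\ln(\pi_B^\dagger/a)=n$. It is a version of the randomised bid of Syrgkanis and Tardos (2013). For every $z$,

$$
\int\pi_B(x)\mathbb 1\{x<z\}\,dQ(x)=\frac{M(z)-a}{n}\;\ge\;\frac{\pi_B(z)-a}{n}.
$$

Integrate (11) against $Q$ and add over the $n$ LPs that do not deviate. Together they earn at least $\mathbb E\sum_t(\pi_B(Z_t)-a)-O(H/\sqrt\nu)$. All $N$ LPs together earn $\mathbb E\sum_t\pi_B(Z_t)$. The deviator therefore earns at most $a$ per period, plus $O(H/\sqrt\nu)$ over the stage.

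*Step 3: estimates when nobody deviates.* The mean of $\hat\pi_k$ is $\pi_B(x_k)+O(\nu^{-4})$ and the mean of $\hat\psi_k$ is $\pi_B(x_k)/N$. Both variances are $O(\nu^{-11})$. By Chebyshev's inequality and a union bound, with probability $1-O(1/\nu)$ all estimates of all LPs are within $\nu^{-4}$ of their means. Condition on such a survey.

Then every LP has $\hat N=N$ and $\hat\pi_k/\hat\pi^\dagger=y_k+O(\nu^{-4})$, where

$$
y_k=\frac{\pi_B(x_k)}{\max_l\pi_B(x_l)},\qquad \max_l\pi_B(x_l)=\pi_B^\dagger-O(1/\nu).
$$

Let $X(u)$ be the first $x_k$ with $h_N(y_k)<u$. It exists because $h_N(1)=0$. The function $h_N$ is $\nu$-Lipschitz, so each estimated threshold is within $O(\nu^{-3})$ of $h_N(y_k)$. Each of the $K$ thresholds thus affects $O(1)$ of the $\nu^3$ values of $u$. Allowing also for probes, the probability that some LP does not quote $X(u_t)$ is $O(1/\nu)$ on average over a cycle, as long as nobody switches.

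*Step 4: the schedule is kept.* Consider the auxiliary process in which nobody ever switches. If $h_N(y)<u\le1$, then $y>\min\{e^{-n}/u,\,1-1/\nu\}$. Moreover,

$$
\int_0^1\min\{e^{-n}/u,1\}\,du=Ne^{-n}.
$$

Ties are shared equally, so each LP's mean reward, averaged over a cycle, is at least $a-O(1/\nu)$.

Next let $N\ge2$ and $k\ge1$. We have $X(u)\ge x_k$ only if $u\le h_N(y_{k-1})$. The cycle average of the mean of $g_{t,k}$ is therefore at most

$$
\pi_B(x_k)^+\,h_N(y_{k-1})+O(1/\nu)\;\le\;a+O(1/\nu),
$$

by the Lipschitz property and $y^+h_N(y)\le e^{-n}$. The bound $a+O(1/\nu)$ is immediate if $k=0$, since $\pi_B(0)\le0$, or if $N=1$.

Every partial sum of $\hat g_{t,k}-r_t$ thus has mean at most $O(H/\nu)$. Given the survey, the terms are independent across periods, with total variance $O(\nu^3H)$. By Kolmogorov's maximal inequality and a union bound, the probability that any LP's test is ever triggered is $O(K\nu^4/H)=O(\nu^{-12})$.

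The actual and auxiliary processes agree until a test is triggered, and conditional mean rewards are bounded. Allowing for inaccurate surveys, each LP therefore earns at least $H(a-O(1/\nu))$. Together with Step 2, this proves (i). ∎

**Proof of Theorem 3(ii)** For integers $l\ge1$, put $v_l=\theta^{1-l}\pi^\dagger$. Since $l\theta^{1-l}\le1$, there is a unique $\bar x_l\in(0,z^\dagger]$ with $\pi(\bar x_l)=lv_l$.

We add reviews in the manner of Radner (1985). Keep the survey of Algorithm 1, and divide the following $H$ periods into $\nu$ equal blocks.

- An LP passes the initial test if $\hat\pi^\dagger\ge\pi^\dagger-\nu^{-1/2}$ and $v_{\hat N}>1/\nu$.
- While it has passed every test, it quotes $\bar x_{\hat N}$. After each block it tests whether its average reward in that block was at least $v_{\hat N}-1/\nu$.
- After its first failed test, it quotes zero for one block and then runs the trading rule of Algorithm 1 until the epoch ends.

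*Case 1: $\pi_B^\dagger<\pi^\dagger$.* Whatever the others do, each reward entering $\hat\pi_k$ has conditional mean at most $q\pi_B^\dagger$ and conditional second moment $O(q)$, where $q=\nu^{-4}$. By Chebyshev's inequality for the martingale parts, $\hat\pi^\dagger\le\pi_B^\dagger+\nu^{-4}$ with probability $1-O(1/\nu)$. On this event, all LPs that follow the algorithm fail the initial test and start the trading rule together after one block. The proof of (i) applies. Following the algorithm earns $e^{1-N}\pi_B^\dagger$ in the limit, and no deviation earns more.

*Case 2: $\pi_B^\dagger=\pi^\dagger$.* This case includes $B=\varnothing$. Since $z^\dagger$ is the unique maximiser of $\pi$, no passive rival quotes below it, and $\pi_B=\pi$ on $[0,z^\dagger]$. If nobody deviates, Step 3 shows that with probability $1-O(1/\nu)$ all LPs pass the initial test with $\hat N=N$. Each block average then has mean $v_N$ and variance $O(\nu^{-17})$. All tests are passed with probability $1-O(1/\nu)$, so $U_i^T\to v_N$.

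Now let one LP deviate. We may assume $n\ge1$, since $v_1=\pi^\dagger$. Let $N'$ be the largest estimate $\hat N$ of the other $n$ LPs. Let $b$ be the number of blocks that begin before any of them has failed a test.

In these blocks $Z_t\le\bar x_{N'}$, so the conditional mean of industry reward is at most $N'v_{N'}$ per period. In all but the last of them, each of the $n$ LPs realises an average of at least $v_{N'}-1/\nu$. The last block contributes an error of $O(H/\nu)$ in expectation, because the expected largest block sum of $\Gamma_t$ is at most $(H/\nu)\mathbb E\Gamma_1+O(\sqrt H)$. The deviator's expected reward over these blocks is therefore at most

$$
\frac H\nu\,\mathbb E\big[b\,(N'-n)\,v_{N'}\big]+O(H/\nu)\;\le\;\frac H\nu\,\mathbb E[b]\,v_N+O(H/\nu).
$$

Here we used $(N'-n)v_{N'}=l\theta^{1-l}v_N\le v_N$ for the integer $l=N'-n$.

If the epoch continues, some LP quotes zero throughout block $b+1$. Every LP that is still reviewing then earns nothing and fails its test. After block $b+2$, all $n$ LPs are running the trading rule. These two blocks contribute $O(H/\nu)$. Removing at most one initial block changes (11) by $O(H/\nu)$, so Step 2 applies to the remaining periods. It limits the deviator to $e^{1-N}\pi^\dagger\le v_N$ per period, plus $O(H/\sqrt\nu)$. Its total is at most $Hv_N+O(H/\sqrt\nu)$, as required. ∎

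**Proof of Theorem 4** Let $r\le1$ be the left-hand side of (8), and suppose that $r>Ne^{1-N}$. Then $N\ge2$, and $\alpha=r/N$ lies in $(e^{1-N},1)$. Fix $\kappa>0$. Given any $B$, define $F$ by (4) with

$$
a=\alpha^{1+\kappa}\pi_B^\dagger,\qquad \beta=\kappa/(1+\kappa),
$$

and let $B'=B+F$. We have $\pi_{B'}\le a^\beta M^{1-\beta}$, with equality at a maximiser of $\pi_B$. Hence $\pi_{B'}^\dagger=\alpha^\kappa\pi_B^\dagger$ and $a=\alpha\pi_{B'}^\dagger$.

By Lemma 3, $F$ earns at least $\kappa(W^T(S,B')-a)$ in $(S,B')$. In $(S,B)$, each LP can run its own algorithm together with a copy of $F$. Adding the $N$ inequalities from Lemma 2 gives

$$
W^T(S,B)\;\ge\;(1+N\kappa)\,W^T(S,B')-N\kappa a-N\,G^T(S,B).
$$

Take lower limits, apply the definition of $r$ to $B'$, and then take the infimum over $B$. This yields

$$
r\;\ge\;r\,\alpha^\kappa\big(1+(N-1)\kappa\big).
$$

The factor multiplying $r$ equals one at $\kappa=0$, where its derivative is $\ln\alpha+N-1>0$. Small $\kappa$ gives a contradiction, which proves (8). The claim of equality follows from Theorem 1. ∎

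**Proof of Proposition 1** Put $n=N-1$. Arm 2 quotes with probability $(1-\eta)\ln N/n<1$. Against a lowest rival quote $z$, it earns $(1-\eta)(M(z)-a)/n$.

Suppose that one LP deviates. The other $n$ have no regret relative to arm 2, so together they earn at least $(1-\eta)\mathbb E\sum_t(M(Z_t)-a)-o(T)$. The industry earns at most $\mathbb E\sum_tM(Z_t)$. This leaves the deviator at most $(a+\eta\pi^\dagger)T+o(T)$.

Suppose now that nobody deviates. Let $Y_k$ be the lowest of $k$ independent draws from arm 2, with $Y_0=\infty$, and put $D_k=(\mathbb EM(Y_k)-a)/n\ge0$. Then $D_0=a$. The sequence $D_k$ is convex, because $\mathbb EM(Y_k)=\int_0^{\pi^\dagger}\Pr(M(Y_1)>y)^k\,dy$. Hence $kD_{k-1}\le D_0+(k-1)D_k$ for $k\ge1$. It follows that

$$
kD_{k-1}+(N-k)D_k\;\le\;a+nD_k,\qquad 0\le k\le n,
$$

where the first term is zero for $k=0$.

If exactly $k\le n$ LPs use arm 2, the industry earns $a+nD_k$ and each of those $k$ earns $(1-\eta)D_{k-1}$. One of the others would earn $(1-\eta)D_k$ by moving to arm 2. It would thereby lose

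$$
\frac{a+nD_k-(1-\eta)\big(kD_{k-1}+(N-k)D_k\big)}{N-k}\;\ge\;\frac{\eta a}{N}.
$$

So arm 1 beats arm 2 by a fixed margin whichever arms the rivals choose. A no-regret learner uses arm 2 only $o(T)$ times in expectation, and $U_i^T\to a$. ∎

**Proof of Proposition 2** Let $p_N$ be the Poisson probabilities, $U_N$ the profit per LP in a panel of size $N$, and $W=NU_N$. Running two independent copies of the algorithm gives, by Lemma 2,

$$
\sum_{N\ge1}p_{N-1}U_N+\varepsilon\;\ge\;2\sum_{N\ge1}p_{N-1}U_{N+1}.
$$

Since $\mu p_{N-1}=Np_N$, this says that $\mathbb EW+\mu\varepsilon\ge\mathbb E[2(N-1)W/\mu]$. Using $0\le W\le\pi_B^\dagger$, and $W=0$ when $N=0$, we obtain

$$
\tfrac12\mathbb EW\le\mu\varepsilon+\mathbb E\Big[\Big(\tfrac32-\tfrac{2(N-1)}{\mu}\Big)W\Big]\le\mu\varepsilon+\tfrac32\pi_B^\dagger\Pr(N<1+3\mu/4).\qquad∎
$$
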